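\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\DeclareMathOperator{\poly}{poly}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\Ex}{\mathbf{E}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\p}{\mathbf{p}}
\newcommand{\q}{\mathbf{q}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}

\title{Waste and the Complexity of Entropy Maximization\\ in Security Games with Many Patrollers}
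\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In a spatio-temporal security game, a defender who fears surveillance would like to realize given coverage probabilities with as much entropy as possible. Xu, Dughmi, Tambe and Noronha gave a \#P-hardness theorem for this problem, and algorithms for a constant number of patrollers and for round-trip flights. We give an approximation algorithm for every movement graph and any number of patrollers and time layers. Its guarantee depends on the \emph{waste} $\Delta$, the total coverage that could be added to the given probabilities for free. When $\Delta=0$, which can always be arranged for a minimax strategy of a zero-sum game, the algorithm realizes the probabilities exactly and comes within $\varepsilon$ of the maximum entropy, in expected time polynomial in the input length and $1/\varepsilon$. In general it covers each target at least as often as prescribed and loses at most a further $\Delta\ln(em/\Delta)$ in entropy, where $m$ is the number of fractionally covered targets. Unless $\mathrm{NP}=\mathrm{RP}$, this term cannot be reduced by any constant factor, even for two time layers. The algorithm builds on the recent approximation scheme for counting common bases of two matroids. We also show that an efficient approximate sampler of the max-entropy distribution for all feasible coverage probabilities exists if and only if $\mathrm{NP}=\mathrm{RP}$.
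\end{abstract}

\section{Introduction}
Solving a security game tells the defender how often to guard each target. Many randomized patrol schedules achieve the same frequencies, and they differ greatly in what they give away to an attacker who watches part of the patrol. Xu, Dughmi, Tambe and Noronha \cite{XDTN} call this danger the curse of correlation, and they recommend the schedule of largest entropy among those with the required marginal probabilities.

Their results leave most patrolling problems without an algorithm for this task. They give a \#P-hardness theorem for games with two time layers \cite[Theorem~4.1]{XDTN}. They then solve two special cases by dynamic programming: a constant number of patrollers, and round trips whose compatibility is decided by a time window \cite[Theorems~4.2 and~4.3]{XDTN}. We show that neither restriction is needed if the marginals make full use of the patrollers and an arbitrarily small loss of entropy is acceptable. The relevant parameter is the \emph{waste} $\Delta$ of the marginal vector $\x$, that is, the total coverage that could be added on its support without taking coverage away from any target.

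This paper makes three contributions. First, we give a polynomial-time sampler for arbitrary spatio-temporal games (Theorem~\ref{thm:main}). Its marginals are at least $\x$, they exceed $\x$ by at most $\Delta$ in total, and its entropy is at least
\[
H^*(\x)-\Delta\ln(em/\Delta)-\varepsilon .
\]
Here $H^*(\x)$ is the maximum entropy and $m$ is the number of fractional coordinates of $\x$. At zero waste the marginals are exact and only $\varepsilon$ is lost. This case includes a minimax strategy of every zero-sum game, air marshal scheduling with arbitrary compatibility rules, and all the instances used in the hardness proof of \cite{XDTN}. Second, we prove that the term $\Delta\ln(em/\Delta)$ is optimal in the worst case, including its leading constant, unless $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:sharp}). Third, we determine the complexity of the problem for unrestricted marginals. With two layers it is NP-hard to tell constant entropy from linear entropy (Theorem~\ref{thm:two}), and an efficient approximate sampler exists if and only if $\mathrm{NP}=\mathrm{RP}$ (Theorem~\ref{thm:ph}). Under the randomized Exponential Time Hypothesis, the exponent of the running time must grow linearly with the number of patrollers (Theorem~\ref{thm:eth}).

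Our results are theoretical. The running time is a polynomial of high degree in the input length and $1/\varepsilon$, so the exact counting algorithms of \cite{XDTN} remain preferable where they apply.

\vspace{2mm}
\noindent{\bf Related Work.} The closest work is \cite{XDTN}, whose model we keep. Max-entropy sampling was used earlier for games without scheduling constraints \cite{Xu15}, and it has been applied to ranger routes in \cite{OPERA}. Behnezhad et al.\ \cite{BDHS} compute minimax strategies for a class of spatio-temporal games with many patrollers, but their strategies have polynomial support and hence logarithmic entropy. We know of no earlier polynomial-time guarantee of near-maximum entropy for an unbounded number of patrollers on general graphs.

Singh and Vishnoi \cite{SiV} reduce entropy maximization to approximate counting for interior marginals, and Straszak and Vishnoi \cite{StV} treat marginals on the boundary. These reductions match the marginals only approximately. They also need a counting oracle for the pure strategies, which we do not have. We count subsets of pure strategies instead, using the approximation scheme for common bases of two matroids due to Chen and Liu \cite{CL} and to OpenAI \cite{OAI}. That theorem is the deepest ingredient of our algorithm, and we use it as a black box. Chen and Liu apply it to, among other things, the reliability of vertex-disjoint linkages. In our setting paths may collide, and each covered node set is counted once. On the negative side, recovering the parameters of a graphical model from its marginals is known to be hard \cite{BGS,Mon}. Our lower bounds concern samplers, which need not compute any parameters. Other borrowed ideas are credited where they appear.

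\section{Preliminaries}\label{sec:prelim}
A spatio-temporal game has $k\ge 1$ identical patrollers and a directed graph $G=(V,E)$ whose $n$ nodes, the targets, are divided into $T$ time layers. Every edge leads from one layer to the next. A \emph{patrol path} runs from the first layer to the last, and we assume that one exists. A \emph{pure strategy} is the set of nodes covered by $k$ patrol paths, which may intersect or coincide. We write $\cS$ for the family of pure strategies and identify sets with their indicator vectors. We may assume $k\le n$. We allow layers of different sizes; padding them with isolated nodes gives the grid of \cite{XDTN} and affects none of our results.

\vspace{1mm}
\noindent{\bf Marginals and Waste.} A distribution $\p$ on $\cS$ \emph{implements} $\x$ if $\Ex_{S\sim\p}S=\x$. Thus the implementable vectors form $\conv(\cS)$. For implementable $\x$, let $\p^*$ be the implementation of largest Shannon entropy, and let $H^*(\x)=H(\p^*)$. Logarithms are natural.

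\begin{definition}[Waste]
The waste of an implementable vector $\x$ is
\[
\Delta(\x)=\max\big\{\|\y-\x\|_1 \;:\; \y\in\conv(\cS),\ \y\ge\x,\ y_v=0\text{ whenever }x_v=0\big\}.
\]
Let $m$ be the number of targets with $0<x_v<1$, so that $\Delta(\x)\le m$. We put $\Lambda(\x)=\Delta(\x)\ln(em/\Delta(\x))$, with $\Lambda(\x)=0$ when $\Delta(\x)=0$.
\end{definition}

For example, suppose that $G$ consists of two disjoint paths and $k=2$. Covering every node with probability $1/2$ forces the patrollers to walk together, and the waste is $n/2$. On the other hand, every coordinatewise maximal point of $\conv(\cS)$ has zero waste.

\vspace{1mm}
\noindent{\bf Samplers.} All inputs are rational. A sampler receives a game and a vector $\x$ that is promised to be implementable, and it outputs a random pure strategy. It is \emph{efficient} if its expected running time is polynomial. Our reductions stop a sampler after a sufficiently large polynomial multiple of its time bound and check its output. By Markov's inequality this preserves inverse-polynomial success probabilities, and it makes the behavior outside the promise irrelevant. We use the standard fact that $\mathrm{NP}\subseteq\mathrm{BPP}$ is equivalent to $\mathrm{NP}=\mathrm{RP}$ and implies $\mathrm{PH}\subseteq\mathrm{BPP}$ \cite{Ko,Zac}.

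\vspace{1mm}
\noindent{\bf Entropy Estimates.} Let $h$ be the binary entropy function. If two distributions on $\{0,1\}^n$ have total variation distance $t$, then Fano's inequality applied to an optimal coupling gives
\begin{equation}\label{eq:fano}
|H(\mu)-H(\nu)|\le h(t)+tn\ln2\le 3n\sqrt t .
\end{equation}
For $\cF\subseteq\{0,1\}^n$ and $\theta\in\mathbb{R}^n$, the \emph{Gibbs distribution} on $\cF$ is $\pi_\theta(S)=e^{\ip{\theta}{S}}/Z(\theta)$, where $Z(\theta)=\sum_{S\in\cF}e^{\ip{\theta}{S}}$. Every distribution $\p$ on $\cF$ with marginal vector $\y$ satisfies
\begin{equation}\label{eq:gibbs}
\ln Z(\theta)-\ip{\theta}{\y}-H(\p)=\KL(\p\,\|\,\pi_\theta)\ge0 .
\end{equation}
Our source of Gibbs samples is the following result.

\begin{lemma}[Adapted from \cite{CL}]\label{lem:CL}
Suppose we are given two matroids on the same ground set that have a common base and polynomial-time independence tests, together with positive rational element weights $w_e$ and a number $\xi>0$. The distribution on common bases $B$ proportional to $\prod_{e\in B}w_e$ can be sampled within total variation distance $\xi$ in time polynomial in the input length and $1/\xi$.
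\end{lemma}

The counting version is \cite[Theorem~1.6]{CL}, applied to the weighted bases of the first matroid and the complements of the bases of the second. Its running time depends polynomially on the logarithm of the range of the weights. Sampling follows by deletion and contraction \cite{JVV}.

\section{The Hardness of Unrestricted Marginals}\label{sec:hard}
This section shows what goes wrong when $\x$ may be wasteful. By prescribing low coverage, a marginal vector can force patrollers to meet, and their meetings can check a solution to an NP-complete problem. A reduction must write down the marginals without knowing the solution. To do so we permute the colors of a 3-coloring at random, as in the zero-knowledge proof of Goldreich, Micali and Wigderson \cite{GMW}.

\subsection{Hiding a Coloring in Two Time Layers}

\begin{theorem}\label{thm:two}
There is a constant $c>0$ such that the following hold for games with two time layers, even when $\x$ is supplied with an implementation that mixes six pure strategies.
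\begin{enumerate}
\item[(a)] Computing $e^{H^*(\x)}$ is \#P-hard, already on instances where it is an integer.
\item[(b)] It is NP-hard to distinguish $H^*(\x)=\ln 6$ from $H^*(\x)\ge cn$.
\item[(c)] Let $a>0$ be a constant. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient sampler is always within total variation distance $1-n^{-a}$ of $\p^*$.
\end{enumerate}
If no implementation is supplied, then unless $\mathrm{NP}=\mathrm{RP}$ no efficient sampler implements every implementable $\x$ exactly, whatever its entropy.
\end{theorem}

We need a reduction to 3-coloring that preserves the number of solutions. Such reductions are known \cite{Bar}, and we include one for completeness.

\begin{lemma}\label{lem:color}
From a NAND circuit with $\ell$ inputs and gates in total, one can build in polynomial time a graph with $O(\ell)$ vertices and edges whose proper 3-colorings, up to permutation of the colors, are in efficiently computable bijection with the accepted inputs.
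\end{lemma}
\begin{proof}
Take a triangle $o_0,o_1,o_2$, and name the colors so that $o_i$ has color $i\in\ZZ_3$. For each input or gate $a$, add a triangle $a_0,a_1,a_2$ and the edges $a_io_i$. This triangle has exactly two colorings, in which $a_i$ has color $i+\sigma_a$ with $\sigma_a\in\{+1,-1\}$. Read $+1$ as true. An edge $a_0o_2$ forces $a$ to be true, and an edge $a_0o_1$ forces it to be false.

Consider a new vertex adjacent to $a_0$, $b_1$ and $d_2$. These neighbors avoid the colors $0$, $1$ and $2$ respectively, so they cannot all have one color. They have three different colors exactly when $\sigma_a=\sigma_b=\sigma_d$. Hence the new vertex enforces the not-all-equal constraint $\mathrm{NAE}(a,b,d)$, and its own color is then determined. Add one more variable $f$, forced to be false. The relation $d=\mathrm{NAND}(a,b)$ is the conjunction of $\mathrm{NAE}(a,d,f)$, $\mathrm{NAE}(b,d,f)$ and $\mathrm{NAE}(a,b,d)$. Impose these for every gate and force the output to be true.
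\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
We first turn any graph $\Gamma$ into a game. The second layer has a node $(v,i)$ for each vertex $v$ and color $i$, with marginal $1/3$. It also has a node $(e,\psi)$ for each edge $e$ and each of the six proper colorings $\psi$ of its endpoints, with marginal $1/6$. The first layer has the following nodes, all with marginal $1$:
\begin{itemize}
\item for each vertex $v$, a node joined to the three nodes $(v,i)$;
\item for each edge $e$, endpoint $v$ of $e$ and color $i$, a node $(e,v,i)$ joined to the two nodes $(v,j)$ with $j\neq i$ and to the two nodes $(e,\psi)$ with $\psi(v)=i$.
\end{itemize}
Let $k$ be the size of the first layer.

In any implementation, every first-layer node is covered and so has at least one covered neighbor. The marginals of its neighbors sum to $1$, so almost surely it has exactly one. The nodes of the first kind then select one color $\kappa(v)$ for each vertex $v$. The nodes $(e,v,i)$ with $i\ne\kappa(v)$ exclude every $(e,\psi)$ that disagrees with $\kappa$, while $(e,v,\kappa(v))$ requires some $(e,\psi)$ to be covered. Thus $\kappa$ is proper, and the covered set $S_\kappa$ consists of the first layer, the nodes $(v,\kappa(v))$ and the nodes $(e,\kappa|_e)$.

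Conversely, $S_\kappa$ is a pure strategy for every proper $\kappa$: send one patroller from each first-layer node to its unique neighbor in $S_\kappa$. The uniform distribution over the six color permutations of any proper $\kappa$ implements $\x$. So if $\Gamma$ is 3-colorable, then $\x$ is implementable and $\p^*$ is uniform over all the sets $S_\kappa$. One sample from any implementation reveals a coloring, which proves the last assertion.

Now let $\varphi$ be a 3-CNF formula with $\ell$ variables and clauses in total and with $\#\varphi$ satisfying assignments. Consider a circuit of size $O(\ell)$ whose input consists of a bit $s$, an assignment, and $\ell$ further bits. It accepts if the whole input is zero, or if $s=1$ and the assignment satisfies $\varphi$. Apply Lemma~\ref{lem:color} and then the construction above. We have $n=O(\ell)$, the zero input supplies an implementation on six pure strategies, and
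\[
e^{H^*(\x)}=6\,(1+2^\ell\,\#\varphi).
\]
This gives (a) and (b). For (c), note that every $S_\kappa$ other than the six known ones reveals a satisfying assignment. If $\varphi$ is satisfiable, these sets have mass at least $1-2^{-\ell}$ under $\p^*$. The sampler therefore outputs one with probability at least $n^{-a}-2^{-\ell}$, and repetition puts 3-SAT in RP.
\end{proof}

\subsection{Hiding a Coloring among a Few Patrollers}
For $k$ patrollers and $N$ cells, the dynamic program of \cite{XDTN} has on the order of $N^k$ states in each layer. We show that an exponent linear in $k$ is unavoidable for unrestricted marginals. The randomized Exponential Time Hypothesis (ETH) implies that, for some $s>0$, no bounded-error algorithm decides 3-colorability of $r$-vertex graphs in time $O(2^{sr})$ \cite{IPZ}.

\begin{theorem}\label{thm:eth}
Assume randomized ETH. There is a constant $c>0$ such that, for every sufficiently large fixed $k$, no sampler for games with $k$ patrollers is always within total variation distance $1/2$ of $\p^*$ and runs in expected time $O(L^{ck})$ on inputs of length $L$.
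\end{theorem}
\begin{proof}
Let $\Gamma$ have $r$ vertices and put $b=\lceil r/(k-2)\rceil$. After adding isolated vertices, index the vertices by pairs $(i,j)\in[k-2]\times[b]$. We use $k$ \emph{registers}. Registers $0,\dots,k-2$ hold vectors $u^0,\dots,u^{k-2}\in\ZZ_3^b$, and a \emph{messenger} register holds an element of $\ZZ_3$. The intended color of vertex $(i,j)$ is $u^i_j-u^0_j$.

A \emph{rest layer} has one node for each register and each of its values. The game begins with a layer of $k$ start nodes, one for each register, followed by a rest layer. The messenger's start node is joined to its value $0$, and every other start node is joined to all values of its register.

A \emph{meeting} of the messenger with register $i$ is specified by a set $\Phi$ of triples $(u,A,B)\in\ZZ_3^b\times\ZZ_3\times\ZZ_3$. It is a layer placed between two rest layers. It has one node for each triple, entered from value $u$ of register $i$ and value $A$ of the messenger, and leading to value $u$ of register $i$ and value $B$ of the messenger. Each value of every other register passes through the layer along a private node. For each edge $\{(i,j),(i',j')\}$ of $\Gamma$ we append three meetings:
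\begin{enumerate}
\item with register $i$, where $\Phi=\{(u,0,u_j):u\in\ZZ_3^b\}$;
\item with register $0$, where $\Phi=\{(u,A,B):A-u_j\ne B-u_{j'}\}$;
\item with register $i'$, where $\Phi=\{(u,u_{j'},0):u\in\ZZ_3^b\}$.
\end{enumerate}
A \emph{run} is a set covered by $k$ paths, one following each register, in which the two participants of every meeting use the same meeting node. A run is determined by $u^0,\dots,u^{k-2}$, and it exists exactly when $u^i_j-u^0_j$ is a proper coloring. Runs therefore correspond to pairs consisting of a proper coloring and an arbitrary $u^0$.

Define $\x$ as follows. Start nodes have marginal $1$. Rest nodes and private nodes of registers $0,\dots,k-2$ have marginal $3^{-b}$, and meeting nodes have marginal $1/|\Phi|$. The messenger's three rest nodes have marginal $1/3$ each after meetings of types 1 and 2; in the other rest layers its value is $0$ with probability one. If $\Gamma$ is 3-colorable, a uniformly random run implements $\x$. Indeed, each $u^i$ is uniform, and the colors at the ends of any edge form a uniform pair of distinct colors independent of $u^0$.

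We claim that every implementation of $\x$ is supported on runs. Fix $k$ paths for each set in its support. All $k$ start nodes are covered, so the first rest layer has one patroller on each register. Suppose this holds just before a meeting. At least one node of $\Phi$ is covered, and the marginals on $\Phi$ sum to $1$, so almost surely both participants enter the same node. The marginals on the next rest layer sum to $k$, so almost surely the two leave along different edges. There is again one patroller on each register, and the claim follows by induction.

If $\Gamma$ is 3-colorable, the supposed sampler thus reveals a coloring with probability at least $1/2$. For fixed $k$, both the length of the instance and the time to build it are at most $\poly(r)\,3^{r/(k-2)}$. For $k\ge\max\{4,1/c\}$ we decide 3-colorability in time $\poly(r)\,3^{2cr}$. This contradicts the hypothesis when $3^{2c}<2^s$.
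\end{proof}

\subsection{Is Sampling \#P-Hard?}
Theorem~4.1 of \cite{XDTN} is phrased as \#P-hardness of sampling. Its proof appeals to the reduction from counting in \cite{SiV}, which asks for an oracle that solves the max-entropy convex program rather than for samples. Theorem~\ref{thm:two}(a) confirms that solving the program exactly is \#P-hard. For sampling, the right level of difficulty turns out to be NP.

\begin{theorem}\label{thm:ph}
The following are equivalent: (i) $\mathrm{NP}=\mathrm{RP}$; (ii) for every game and every implementable $\x$, one can sample within total variation distance $\varepsilon$ of $\p^*$ in time polynomial in the input length and $1/\varepsilon$. Moreover, unless the polynomial hierarchy collapses, no randomized polynomial-time algorithm computes a \#P-hard function given only an oracle for exact samples from max-entropy implementations.
\end{theorem}
\begin{proof}
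We first construct the sampler in (ii) using a $\Sigma_3^{\mathrm p}$ oracle. Consider Gibbs distributions on $\cS$ and put $f(\theta)=\ln Z(\theta)-\ip{\theta}{\x}$. Let $\delta$ be a small constant multiple of $\varepsilon^2$. Suppose that $\conv(\cS)$ is described by inequalities with integer coefficients of absolute value at most $C$. By \cite[Theorem~4.1]{StV}, some $\theta$ of norm at most $C\cdot\poly(n,\log(1/\delta))$ has $f(\theta)\le H^*(\x)+\delta$. By Cramer's rule we may take $C=2^{\poly(n)}$ for any 0/1 polytope. The partial derivatives of $f$ lie in $[-1,1]$. Hence an explicit grid $\Theta$ of vectors of polynomial bit length contains a point with $f(\theta)\le H^*(\x)+2\delta$.

Membership of $S$ in $\cS$ is decidable in polynomial time, since it asks for a flow of value $k$ inside $S$ that sends at least one unit through each node of $S$. Given $\theta\in\Theta$, an NP oracle finds $\beta=\max_{S\in\cS}\ip{\theta}{S}$. We can then compute, for any $S\in\cS$, a nonnegative integer $w(S)$ within $1$ of $\delta^{-1}2^ne^{\ip{\theta}{S}-\beta}$ in polynomial time. The total rounding error is at most a $\delta$ fraction of the total unrounded weight. Stockmeyer's theorem \cite{Sto} approximates $\sum_Sw(S)$ within a factor $1+\delta$, deterministically, with a $\Sigma_2^{\mathrm p}$ oracle. This estimates $f(\theta)$ within $O(\delta)$. Binary search with a $\Sigma_3^{\mathrm p}$ oracle minimizes the estimate over $\Theta$, and by \eqref{eq:gibbs} the minimizer satisfies
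\[
\KL(\p^*\|\pi_\theta)=f(\theta)-H^*(\x)=O(\delta).
\]
Finally, an NP oracle lets us sample proportionally to $w$ within distance $\delta$ \cite{JVV}. By Pinsker's inequality the result is within $O(\sqrt\delta)\le\varepsilon$ of $\p^*$.

If $\mathrm{NP}=\mathrm{RP}$, the oracle can be simulated in BPP, so (i) implies (ii). Theorem~\ref{thm:two}(c) gives the converse. An algorithm that draws polynomially many exact samples can draw ours instead, with inverse-polynomial $\varepsilon$. If it computed a \#P-hard function, then $\mathrm{P}^{\#\mathrm P}\subseteq\mathrm{BPP}^{\Sigma_3^{\mathrm p}}\subseteq\Sigma_5^{\mathrm p}$, and the hierarchy would collapse by Toda's theorem \cite{Toda}.
\end{proof}

\section{Efficient High-Entropy Implementation for Any Number of Patrollers}\label{sec:alg}
We now come to the main result. It makes no assumption on the graph, the number of layers or the number of patrollers.

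\begin{theorem}\label{thm:main}
There is a randomized algorithm that, given a spatio-temporal game, an implementable $\x$ and $\varepsilon\in(0,1]$, outputs $k$ patrol paths in expected time polynomial in the input length and $1/\varepsilon$. The distribution $\q$ of the covered set and its marginal vector $\y$ satisfy
\[
\y\ge\x,\qquad \|\y-\x\|_1\le\Delta(\x),\qquad H(\q)\ge H^*(\x)-\Lambda(\x)-\varepsilon .
\]
In particular, if $\Delta(\x)=0$, then $\q$ implements $\x$ exactly, $H(\q)\ge H^*(\x)-\varepsilon$ and $\TV(\q,\p^*)\le\sqrt{\varepsilon/2}$.
\end{theorem}

We first solve a variant of the game in which waste does no harm. We then transfer the solution to the original game and show that the cost of the transfer is optimal.

\subsection{Setting 1: Patrollers May Skip Targets}
Suppose that a patroller may pass through a node without guarding it. The pure strategies then form the family
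\[
\cD=\{D: D\subseteq S\text{ for some }S\in\cS\}.
\]
This is the assumption that subsets of schedules are schedules \cite{KYKCT}. Let $H^*_{\cD}(\x)$ be the largest entropy of a distribution on $\cD$ with marginal vector $\x$.

\begin{theorem}\label{thm:skip}
Given a game, any $\x\in\conv(\cD)$ and $\varepsilon\in(0,1]$, one can sample from a distribution on $\cD$ with marginal vector exactly $\x$ and entropy at least $H^*_{\cD}(\x)-\varepsilon$, in expected time polynomial in the input length and $1/\varepsilon$.
\end{theorem}

\subsection*{Proof of Theorem~\ref{thm:skip}}
Delete the nodes that lie on no patrol path. Write $u\prec v$ if $u\ne v$ and $G$ has a path from $u$ to $v$. Every chain of this partial order extends to a patrol path. So $\cD$ consists of the sets that can be partitioned into at most $k$ chains. We first sample Gibbs distributions on $\cD$, by adapting Fulkerson's matching proof of Dilworth's theorem \cite{Ful}.

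\begin{lemma}\label{lem:gibbs}
For rational $\theta$, the Gibbs distribution $\pi_\theta$ on $\cD$ can be sampled within total variation distance $\xi$ in time polynomial in the input length, $\|\theta\|_1$ and $1/\xi$. The output always lies in $\cD$.
\end{lemma}
\begin{proof}
Take two elements $v^+$ and $v^-$ for each node $v$. Take also a slot $v'$ for each node $v$, and $k$ exit slots. The element $v^-$ may occupy only $v'$. The element $v^+$ may occupy any exit slot and any $w'$ with $v\prec w$. In the first matroid, a set is independent if it has at most $n$ elements and they can occupy distinct slots. This is a truncated transversal matroid, and it has rank $n$ because the elements $v^-$ are independent. The second matroid is the partition matroid whose bases contain exactly one of $v^+,v^-$ for each $v$. Its bases are the sets
\[
B(D)=\{v^+:v\in D\}\cup\{v^-:v\notin D\},\qquad D\subseteq V .
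\]

We claim that $B(D)$ is a base of the first matroid if and only if $D\in\cD$. Given a partition of $D$ into at most $k$ chains, put each $v^+$ in the slot of the successor of $v$, or in an exit slot if $v$ ends its chain. Put $v^-$ in $v'$ for $v\notin D$. Conversely, in any placement of $B(D)$ the slots $v'$ with $v\notin D$ are taken by the elements $v^-$. Thus all but at most $k$ nodes of $D$ receive distinct successors in $D$. Following successors partitions $D$ into at most $k$ chains.

Each $D\in\cD$ therefore corresponds to exactly one common base, however many path systems cover it. Apply Lemma~\ref{lem:CL} with error $\xi/2$. Give $v^-$ weight $1$, and give $v^+$ a rational weight within a factor $e^{\pm\xi/(8n)}$ of $e^{\theta_v}$. If the sampler fails to return a common base, output the empty set.
\end{proof}

Gibbs samples will only approximate the marginals, so we need a way to correct them. The next lemma does this even when $\x$ lies on the boundary of $\conv(\cD)$. Its proof borrows the truncation of dual multipliers from \cite{StV}.

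\begin{lemma}\label{lem:repair}
Let $\x\in\conv(\cD)$, and let $\mu$ be an explicitly listed rational distribution on $\cD$ with marginal vector $\y$. One can compute in polynomial time a distribution $\nu$ on $\cD$ with marginal vector $\x$ and $\TV(\mu,\nu)\le n\|\x-\y\|_1$.
\end{lemma}
\begin{proof}
We begin with two standard descriptions of $\conv(\cD)$. Replace each node $v$ by two parallel arcs, one uncapacitated and one of capacity $1$, and let $z_v$ be the flow on the second. Flows of value $k$ from the first layer to the last form an integral polytope, and integral flows decompose into $k$ patrol paths. Hence $\conv(\cD)$ is the set of $\z\in[0,1]^n$ for which some flow of value $k$ sends at least $z_v$ through each $v$. By the weighted form of Dilworth's theorem \cite[Chapter~14]{Sch}, the least value of a flow meeting these demands is the largest weight of an antichain. Therefore
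\begin{equation}\label{eq:antichain}
\conv(\cD)=\Big\{\z\in[0,1]^n:\ \sum_{v\in A}z_v\le k\text{ for every antichain }A\Big\}.
\end{equation}

Consider the linear program
\begin{equation}\label{eq:lp}
\begin{array}{ll}
\mbox{maximize} & \sum_{D\in\cD}\lambda_D\\[1mm]
\mbox{subject to} & \sum_{D\in\cD}(\lambda_D+\rho_D)\,D=\x,\qquad \sum_{D\in\cD}(\lambda_D+\rho_D)=1,\\[1mm]
& 0\le\lambda_D\le\mu(D),\quad \rho_D\ge0\qquad\mbox{for }D\in\cD .
\end{array}
\end{equation}
It is feasible with $\lambda=0$. For any feasible solution, $\nu=\lambda+\rho$ has marginal vector $\x$ and satisfies $\TV(\mu,\nu)\le1-\sum_D\lambda_D$. By duality, the optimal value is the minimum of
\[
g(\x)+\Ex_{D\sim\mu}\max\{1-g(D),0\}
\]
over affine functions $g$ that are nonnegative on $\conv(\cD)$.

Fix such a $g$. A basic optimal dual solution for the problem of minimizing $g$ over \eqref{eq:antichain} gives a representation $g=a_0+\sum_{i=1}^na_is_i$. Here $a_0,\dots,a_n\ge0$, and each $s_i$ is the slack of an inequality in \eqref{eq:antichain}. Put $\tilde g=a_0+\sum_{i=1}^n\min\{a_i,1\}s_i$. Then $g(\x)\ge\tilde g(\x)$. Each slack has linear coefficients in $\{0,\pm1\}$, so $\tilde g(\x)\ge\tilde g(\y)-n\|\x-\y\|_1$. For $D\in\cD$ the slacks $s_i(D)$ are nonnegative integers. If some $i$ has $a_i>1$ and $s_i(D)\geq 1$, then $\tilde g(D)\ge1$; otherwise $\tilde g(D)=g(D)$. As $\tilde g(\y)=\Ex_\mu\tilde g(D)$, we obtain
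\[
g(\x)\ge\Ex_{D\sim\mu}\min\{g(D),1\}-n\|\x-\y\|_1 .
\]
Since $\min\{g,1\}+\max\{1-g,0\}=1$, the optimal value is at least $1-n\|\x-\y\|_1$.

It remains to solve \eqref{eq:lp}. Only the $\lambda_D$ in the support of $\mu$ are needed. With $t=1-\sum_D\lambda_D$, the variables $\rho$ say that $\x-\sum_D\lambda_DD\in t\cdot\conv(\cD)$. The flow description, with value $kt$ and capacities $t$, expresses this by polynomially many linear constraints. If $t>0$ at the optimum, we recover $\rho$ from the algorithmic version of Carath\'eodory's theorem \cite{GLS}.
\end{proof}

Algorithm~\ref{alg:main} combines the two lemmas. It raises the weight of each target that has been covered too rarely and lowers the weight of each target that has been covered too often. This is a stochastic gradient step for the dual of the entropy program. The same feedback rule appears in wireless scheduling \cite{JW}, and our analysis is a drift argument in the style of \cite{Neely}. The parameters are
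\[
\eta=\frac{\varepsilon}{2n},\qquad \tau=\Big(\frac{\varepsilon}{6n}\Big)^2,\qquad M=\Big\lceil\frac{4n^4}{\eta\tau^2}\Big\rceil,\qquad \xi=\Big(\frac{\varepsilon}{24nM}\Big)^2 .
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\REQUIRE A game, $\x\in\conv(\cD)$ and $\varepsilon\in(0,1]$.
\ENSURE A random set $D\in\cD$ with $\Ex D=\x$.
\STATE Set $\theta_1=\mathbf 0$.
\FOR{$t=1,\dots,M$}
\STATE Draw $D_t$ within distance $\xi$ of $\pi_{\theta_t}$, using Lemma~\ref{lem:gibbs}.
\STATE Set $\theta_{t+1}=\theta_t+\eta(\x-D_t)$.
\ENDFOR
\STATE Let $\mu$ be the empirical distribution of $D_1,\dots,D_M$, and compute $\nu$ by Lemma~\ref{lem:repair}.
\RETURN a sample from $\nu$.
\end{algorithmic}
\caption{High-Entropy Sampling with Exact Marginals}\label{alg:main}
\end{algorithm}

We always have $\|\theta_t\|_1\le\eta nM\le M$, so Steps 1--6 take polynomial time. The final draw from an explicit rational distribution takes expected polynomial time. Every $\nu$ that can arise has marginal vector $\x$. Hence so does the output distribution $\Ex\nu$, where the expectation is over the whole execution.

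To bound the entropy, let $\q_t$ be the distribution of $D_t$ given the earlier steps, and let $\y_t$ be its marginal vector. Apply \eqref{eq:gibbs} once to the max-entropy distribution on $\cD$ with marginals $\x$, and once to $\pi_{\theta_t}$. This gives
\[
H^*_{\cD}(\x)+\ip{\theta_t}{\x}\le\ln Z(\theta_t)=H(\pi_{\theta_t})+\Ex_{D\sim\pi_{\theta_t}}\ip{\theta_t}{D}.
\]
By \eqref{eq:fano}, replacing $\pi_{\theta_t}$ with $\q_t$ changes the right side by at most $3n\sqrt\xi+M\xi\le\varepsilon/4$. Thus
\[
\ip{\theta_t}{\x-\y_t}\le H(\q_t)-H^*_{\cD}(\x)+\varepsilon/4 .
\]
The update rule gives $\|\theta_{t+1}\|_2^2\le\|\theta_t\|_2^2+2\eta\ip{\theta_t}{\x-D_t}+\eta^2n$, and $\eta^2n=2\eta\cdot\varepsilon/4$. Take expectations and sum over $t$. With $\bar H=\frac1M\sum_t\Ex H(\q_t)$, we get
\begin{equation}\label{eq:drift}
0\le\Ex\|\theta_{M+1}\|_2^2\le2\eta M\big(\bar H-H^*_{\cD}(\x)+\varepsilon/2\big).
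\end{equation}

This inequality controls both the entropy and the marginals. First, $\Ex\mu=\frac1M\sum_t\Ex\q_t$, so concavity of entropy and \eqref{eq:drift} give
\[
H(\Ex\mu)\ge\bar H\ge H^*_{\cD}(\x)-\varepsilon/2 .
\]
Second, $\bar H\le n\ln2$, so $\Ex\|\theta_{M+1}\|_2^2\le4\eta Mn$. The marginal vector of $\mu$ is $\x-\theta_{M+1}/(\eta M)$. Lemma~\ref{lem:repair} and the Cauchy--Schwarz inequality now give
\[
\TV(\Ex\mu,\Ex\nu)\le\Ex\TV(\mu,\nu)\le\frac{n\Ex\|\theta_{M+1}\|_1}{\eta M}\le\frac{2n^2}{\sqrt{\eta M}}\le\tau .
\]
By \eqref{eq:fano}, $H(\Ex\nu)\ge H(\Ex\mu)-3n\sqrt\tau\ge H^*_{\cD}(\x)-\varepsilon$. \qed

\subsection{Setting 2: Every Visited Target Is Covered}
We return to the game of \cite{XDTN}. The sampler of Theorem~\ref{thm:skip} chooses a set of targets to guard, and the patrollers may cover further targets on their way. The waste limits how often this happens.

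\begin{proof}[Proof of Theorem~\ref{thm:main}]
Delete the nodes with $x_v=0$. This changes neither $H^*(\x)$ nor $\Delta(\x)$. Since $\cS\subseteq\cD$, Theorem~\ref{thm:skip} yields a random set $D\in\cD$ with $\Ex D=\x$ and $H(D)\ge H^*(\x)-\varepsilon$. Partition $D$ into at most $k$ chains by bipartite matching, as in Lemma~\ref{lem:gibbs}. Extend the chains to patrol paths, and add arbitrary patrol paths until there are $k$. Let $S\supseteq D$ be the covered set and let $\y=\Ex S$.

The vector $\y$ lies in $\conv(\cS)$, satisfies $\y\ge\x$, and vanishes on the deleted nodes. Hence $d=\|\y-\x\|_1\le\Delta(\x)$. A node $v$ lies in $S\setminus D$ with probability $y_v-x_v$, which is nonzero for at most $m$ nodes. If $d=0$, then $S=D$ almost surely. Otherwise, as $S$ and $S\setminus D$ determine $D$,
\[
H(D)-H(S)\le H(S\setminus D)\le\sum_vh(y_v-x_v)\le m\,h(d/m)\le d\ln\frac{em}{d}\le\Lambda(\x).
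\]
The last step holds because $d\ln(em/d)$ increases on $(0,m]$. This proves the three displayed guarantees.

If $\Delta(\x)=0$, then $\q$ implements $\x$. The Pythagorean inequality for entropy maximization over a convex set \cite{Csi} gives $\KL(\q\|\p^*)\le H(\p^*)-H(\q)\le\varepsilon$, and Pinsker's inequality finishes the proof.
\end{proof}

Every implementable $\x$ whose coordinates sum to $kT$ has zero waste, and its implementations use node-disjoint paths. This covers the vectors in the hardness proof of \cite{XDTN}. It also covers their air marshal problem, now with an arbitrary compatibility graph between flights and with any number $T$ of legs. In a zero-sum game, zero waste costs the defender nothing.

\begin{corollary}\label{cor:minimax}
Consider a zero-sum spatio-temporal game in which the defender is never worse off when the attacked target is covered. One can compute a minimax marginal vector $\x$ in polynomial time, and sample an exact minimax strategy with entropy at least $H^*(\x)-\varepsilon$ in expected time polynomial in the input length and $1/\varepsilon$.
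\end{corollary}
\begin{proof}
The defender's worst-case utility is a minimum of nondecreasing affine functions of the marginals. Every point of $\conv(\cD)$ lies below a point of $\conv(\cS)$, and $\conv(\cS)\subseteq\conv(\cD)$. So maximizing this utility over $\conv(\cD)$ gives the value of the game. Let $\z$ be a maximizer, and let $\x$ have the largest coordinate sum among the points of $\conv(\cD)$ above $\z$. Both steps are linear programs over flows. The point $\x$ is maximal in $\conv(\cD)$, so it is implementable and has zero waste. Apply Theorem~\ref{thm:main}.
\end{proof}

\subsection{The Entropy Loss Is Optimal}
For wasteful marginals, Theorem~\ref{thm:main} permits extra coverage and an entropy loss of $\Lambda(\x)$. The last assertion of Theorem~\ref{thm:two} shows that exact marginals are out of reach unless $\mathrm{NP}=\mathrm{RP}$. Under the same assumption, the constant $1$ in front of $\Lambda(\x)$ is the best possible.

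\begin{theorem}\label{thm:sharp}
Fix $\gamma\in(0,1)$. Unless $\mathrm{NP}=\mathrm{RP}$, no efficient sampler guarantees, for every two-layer game and every implementable $\x$, marginals at least $\x$ and entropy at least $H^*(\x)-(1-\gamma)\Lambda(\x)-1$.
\end{theorem}
\begin{proof}
We use such a sampler to find large independent sets. Let $\Gamma$ be a $q$-colorable graph on $r\ge q$ vertices, and put $Q=(8r)^{\lceil2/\gamma\rceil}$. Form $\Gamma'$ by replacing each vertex with a clique of size $Q$ and each edge with a complete bipartite graph between the two cliques. The first layer of the game consists of the edges of $\Gamma'$ and the second of its vertices. Each edge is joined to its two endpoints, and $k=n$. Give the first layer marginal $1$ and the second layer marginal $1-1/(qQ)$.

Since $k=n$, a nonempty node set is a pure strategy exactly when each of its nodes has a neighbor in it. So a set containing the first layer is a pure strategy exactly when the set $I$ of nodes that it omits is independent in $\Gamma'$. We can implement $\x$ by choosing one of $q$ color classes of $\Gamma$ uniformly, and omitting an independent uniform vertex from the clique of each of its members. The whole node set is also a pure strategy. Writing $\Delta=\Delta(\x)$, we have
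\[
m=rQ,\qquad \Delta=r/q\ge1,\qquad \Lambda(\x)=\Delta\ln(eqQ),\qquad H^*(\x)\ge\Delta\ln Q .
\]

The sampler covers the first layer almost surely, so its output is determined by the independent set $I$ that it omits. Our choice of $Q$ ensures $2\le\ln(e^2r)\le\frac\gamma2\ln Q$. The entropy guarantee therefore gives
\[
H(I)\ge\gamma\Delta\ln Q-\Delta\ln(e^2r)\ge\tfrac\gamma2\Delta\ln Q .
\]
In the other direction, apply \eqref{eq:gibbs} to the family of all subsets of the second layer, with every coordinate of $\theta$ equal to $-\ln m$. This gives
\[
H(I)\le m\ln(1+1/m)+\Ex|I|\cdot\ln m\le\tfrac\gamma4\Delta\ln Q+2\Ex|I|\cdot\ln Q .
\]
Hence $\Ex|I|\ge\gamma\Delta/8$. The set $I$ meets each clique at most once, so it yields an independent set of $\Gamma$ of the same size, and $|I|\le r$. It follows that $|I|\ge\gamma r/(16q)$ with probability at least $\gamma/(16r)$.

Now take an arbitrary graph $\Gamma$ on $r$ vertices. Run this procedure polynomially many times for every $q\le r$, and keep the largest independent set found. With high probability it contains at least a fraction $\gamma/(16\chi(\Gamma))$ of the vertices. Remove it and repeat on the remaining graph. This colors $\Gamma$ with $O(\chi(\Gamma)\log r)$ colors in randomized polynomial time. For some $c>0$ it is NP-hard to approximate the chromatic number within a factor $r^c$ \cite{LY}. Thus $\mathrm{NP}\subseteq\mathrm{BPP}$.
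\end{proof}

\section{Conclusions}
For marginals without waste, the max-entropy implementation of a spatio-temporal security game can be approximated in polynomial time, with exact marginals and for any number of patrollers. For other marginals, extra coverage and an additional entropy loss of $\Delta\ln(em/\Delta)$ suffice, and this bound is tight in the worst case unless $\mathrm{NP}=\mathrm{RP}$. Two questions remain open. One is whether the dependence on $1/\varepsilon$ at zero waste can be made polylogarithmic. The other is whether a sampler designed for unions of chains can be fast enough for real patrol planning.

\end{document}
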